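# Half of Sard Suffices: Lagrange Multipliers for Almost Every Preference in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-guided multi-objective learning minimizes a vector of losses in a cone order, subject to constraints that are linear in the losses. Its algorithms seek KKT points, and the linear structure has been claimed to make the problem calm when the preference is a line. We show that this claim is false, and ask when KKT is necessary for *almost every* preference. With $q$ parameters and $m$ equality constraints, Sard's theorem gives this conclusion from $q-m+1$ derivatives. We prove that about half as many are needed. For preference lines and planes with $m\ge2$, the exact threshold is $(q-m+2)/2$. With one constraint and at most three objectives, Lipschitz gradients suffice in every dimension. For preference sets of dimension $k\ge3$, the threshold is $(q-m+k)/2$ up to an absolute additive constant. Calmness, in contrast, requires all $q-m+1$ derivatives.

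## 1 Introduction

A model trained on several losses is often required to realize a prescribed trade-off. The FERERO framework of Chen, Saif, Shen and Chen [1] expresses this as constrained vector optimization. Given losses $F:\mathbb R^q\to\mathbb R^M$ and an ordering cone $C_A=\{y: Ay\ge0\}$, its equality-constrained form is

$$
\min\nolimits_{C_A}\ F(\theta)\quad\text{s.t.}\quad BF(\theta)=b,\qquad B\in\mathbb R^{m\times M}. \tag{PMOL}
$$

The preference set $\{y:By=b\}$ has dimension $k=M-m$. Two examples from [1] illustrate this. Aligning molecular properties with a target profile prescribes a line, so $k=1$. Fixing the gap between two languages in a speech model with three losses prescribes a plane, so $k=2$.

At a feasible point with $AF(\theta)>0$, the FERERO update direction vanishes exactly when the KKT condition holds. An optimal model without multipliers is therefore not a fixed point of the method. Lemma 2 of [1] is meant to exclude this for every preference line, but Example 1 below refutes it. Since the user is free to move the preference slightly, we ask:

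> *How smooth must the losses be so that, for almost every preference, every solution is a KKT point?*

The answer depends on both $m$ and $k$, as Table 1 shows.

**Table 1.** Order of smoothness giving each property at all local solutions, for almost every $b$. Order 2 means locally Lipschitz gradients.

| Source | Property | Preference | Order | Sharpness |
|---|---|---|---|---|
| Sard-based [2, 3, 4] | LICQ, hence KKT | any | $q-m+1$ | exact for LICQ |
| Theorem 1 | KKT | $k\le2,\ m=1$ | $2$ | independent of $q$ |
| Theorem 1 | KKT | $k\le2,\ m\ge2$ | $(q-m+2)/2$ | exact |
| Theorem 2 | KKT | $k\ge3$ | $(q-m+k)/2+O(1)$ | up to a constant |
| Theorem 3 | calmness | any | $q-m+1$ | exact |

We make three contributions.

- **C1)** We determine the smoothness needed for KKT to be necessary at almost every preference. The case $k=1$ also settles the question for ordinary equality-constrained programs.
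- **C2)** We classify the equality preferences for which this smoothness is independent of the model size.
- **C3)** We show that calmness for almost every preference needs as much smoothness as the linear independence constraint qualification (LICQ). The improvement in C1 therefore cannot be obtained through calmness.

The proofs meet three difficulties.

- **T1)** Below Sard's smoothness, constraint Jacobians of corank one can occur for a positive measure of preferences. A connectedness argument turns optimality at such points into a one-sided quadratic inequality (Lemma 2).
- **T2)** For $k\ge3$, the direct consequence of this inequality is too weak. We transport it along a flag of submanifolds and obtain flatness of order $2s-2$ from $s$ derivatives (Lemma 4).
- **T3)** In the counterexamples, the critical points must also be global solutions. We construct Whitney-type functions whose entire level sets are controlled (Appendix C).

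## 2 Problem Setup and A Counterexample

### 2.1 Problem setup and preliminaries

Vector inequalities are componentwise, and $\nabla F(\theta)\in\mathbb R^{q\times M}$. The feasible improving directions in objective space form the cone
$$K=\{w\in\ker B: Aw<0\}.$$

**Assumption 1.** The matrix $A$ is invertible, $B$ has full row rank, $1\le m<M\le q$, and $K\neq\emptyset$.

**Definition 1 (Solutions).** A feasible $\bar\theta$ is a *local solution* if no $\theta$ near $\bar\theta$ has $F(\theta)-F(\bar\theta)\in K$. It is a *global solution* if no feasible $\theta$ has $AF(\theta)\le AF(\bar\theta)$ and $F(\theta)\ne F(\bar\theta)$.

**Definition 2 (KKT and calmness [1, 5]).** A feasible $\bar\theta$ is a *KKT point* if
$$\nabla F(\bar\theta)(A^\top\lambda_f+B^\top\lambda_h)=0$$
for some $\lambda_h$ and some nonzero $\lambda_f\ge0$. A local solution $\bar\theta$ is *calm* if there is a Lipschitz map $\phi:\mathbb R^m\to\mathbb R^M$ with $\phi(0)=0$ such that no $\theta$ near $\bar\theta$ satisfies
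$$A\big(F(\theta)-F(\bar\theta)+\phi(b-BF(\theta))\big)<0.$$

By Motzkin's transposition theorem, for feasible $\bar\theta$,
$$
\bar\theta\text{ is not a KKT point}\iff \nabla F(\bar\theta)^\top d\in K\ \text{ for some }d. \tag{2.1}
$$
In particular, if $K$ were empty, every feasible point would be a KKT point.

For $s=j+\alpha\ge2$ with $j\in\mathbb N$ and $0<\alpha\le1$, write $\mathcal C^s=C^{j,\alpha}_{\rm loc}$. For integer $s$, this contains the usual class $C^s$. A property is *generically necessary* for $F$ if, for Lebesgue almost every $b$, every local solution of (PMOL) has it.

### 2.2 A fixed preference can have no multiplier

**Lemma 1.** Suppose $\theta_n\to\bar\theta$, $a_n>0$, and $(F(\theta_n)-F(\bar\theta))/a_n\to v\in K$. Then $\bar\theta$ is not calm.

*Proof.* Since $Bv=0$, we have $\phi(b-BF(\theta_n))=o(a_n)$ for every admissible $\phi$. The vector in the calmness inequality, divided by $a_n$, thus tends to $Av<0$. ∎

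**Example 1.** Let $A=I_2$, $B=(1,-1)$, $b=0$, and
$$F(\theta)=\big(2+\sin\theta_1+\sin^2\theta_1,\ \ 2+\sin\theta_1\big).$$
These losses are positive, smooth and Lipschitz, and the preference is a line. All feasible points have $F=(2,2)$, so $\bar\theta=0$ is a global solution. But $\nabla F(0)^\top(-e_1)=(-1,-1)\in K$. By (2.1) and Lemma 1, this solution is neither KKT nor calm.

Example 1 contradicts [1, Lemma 2]. The proof given there treats the relative Hoffman constants of line segments as uniformly bounded. They diverge as a segment becomes parallel to the preference line. The convergence proofs of [1] do not invoke that lemma.

## 3 Smoothness Thresholds for Almost Every Preference

We now state the main results, under Assumption 1. The sufficient conditions are proved in Appendix B and the counterexamples are built in Appendix C.

Each counterexample can be taken to be $C^2$, constant outside a compact set, and to satisfy $AF>0$. The failure occurs at a global solution, for almost every $b$ in a unit cube.

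### 3.1 Necessity of the KKT condition

> **Theorem 1 (Preference lines and planes).** Let $k\le2$ and $s\ge2$. The KKT condition is generically necessary for every $F\in\mathcal C^s$ if and only if
> $$m=1\qquad\text{or}\qquad s\ge\frac{q-m+2}{2}.$$

Consider alignment with a line under the $C^2$ assumption of [1]. With two objectives, multipliers exist for almost every preference, whatever the model size. With $M\ge3$ objectives, this is guaranteed exactly when $q\le M+1$. Three objectives and five parameters already allow failure.

Theorem 1 also covers the scalar program $\min\{f_0(\theta):c(\theta)=b\}$. Take $k=1$, let $BF=c$, and use $f_0$ as the remaining coordinate of $F$.

> **Theorem 2 (Higher-dimensional preferences).** Let $k\ge3$ and $\sigma=(q-m+k)/2$.
>
> 1. If $F\in C^s$ for an integer $s>\sigma+\frac32$, the KKT condition is generically necessary.
> 2. If $2\le s<\sigma-\frac32$, it is not generically necessary for some $F\in\mathcal C^s$.

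The two theorems immediately give a classification.

**Corollary 1.** Fix $A$ and $B$. A finite order of smoothness independent of $q$ guarantees generic necessity of KKT if and only if $m=1$ and $M\le3$. Otherwise the required order is $q/2+O(1)$ as $q\to\infty$.

### 3.2 Necessity of calmness

> **Theorem 3 (Calmness).** Let $s\ge2$. Calmness is generically necessary for every $F\in\mathcal C^s$ if and only if $s\ge q-m+1$.

The separation is largest for two objectives. There, KKT needs only Lipschitz gradients, while calmness needs as many derivatives as the model has parameters.

### 3.3 Other choices of preferences

**Rays.** Theorem 1 with $k=1$ also holds for the constraint $F(\theta)\in\mathbb Rv$ and almost every $v\in\operatorname{int}C_A$, provided $\mathbf 1^\top AF>0$ as in [1]. Indeed,
$$\Psi(y)=\big(y/\mathbf 1^\top Ay,\ \mathbf 1^\top Ay\big)$$
is a smooth diffeomorphism that sends these rays into parallel lines. It preserves the order along them and the criterion (2.1). Counterexamples transfer after their bounded range is scaled and translated into $\Psi(\operatorname{int}C_A)$.

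**Inequalities.** The full framework has constraints $B_gF\le b_g$ and $B_hF=b_h$. A local solution is a feasible point that no nearby feasible point improves in every component of $AF$. The KKT condition includes nonnegative, complementary multipliers for the inequalities.

**Corollary 2.** For arbitrary $B_g,B_h$ and almost every $(b_g,b_h)$, every local solution is a KKT point in each of these cases:

1. $F\in C^s$ for an integer $s>(q+M+1)/2$.
2. $M=2$ and $F\in\mathcal C^2$.
3. $M=3$, $A=I$, $F\in\mathcal C^2$, there is at most one equality, and each inequality is an upper bound on one loss.

The third case is the constraint pattern of the speech experiment in [1].

## 4 Related Works

**Preference-guided learning.** The formulation (PMOL) and the proposal to justify KKT through calmness are from [1]. The calmness notion is due to Ye and Zhu [5].

**Generic optimality conditions.** The closest earlier result is that of Spingarn and Rockafellar [2], who obtain generic LICQ from Sard's theorem. The version in [3, Theorem 2.7] assumes $C^{q-m+1}$ constraints, and Bates's theorem [4] lowers this to $C^{q-m,1}$. That approach controls all feasible points, whereas our gain comes from using optimality. Other results assume definable data [3, 6] or extend Sard's theorem to Lipschitz selections and minima of smooth families [7, 8]. For scalar objectives, Clarke [9] proved calmness of global solutions at almost every level of *inequality* constraints. Burke [10] proved calmness on a dense set of perturbations.

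**Sard-type theorems.** We use the rank-dependent theorem of Bates and Moreira [4, 11] for corank at least two. Lemma 3 combines Whitney extension with Bates's theorem, as Azagra, Ferrera and Gómez-Gil do in [12]. The flag in Lemma 4 adapts Morse's decomposition of critical sets [13]. The nested cubes of Appendix C follow the ideas of Whitney [14] and Kaufman [15]. To our knowledge, the doubled flatness estimate and the thresholds for KKT and calmness are new.

## 5 Conclusions

Linearity of the preference in the losses does not guarantee multipliers. For almost every preference, however, they exist under about half the smoothness that Sard's theorem requires. The factor one half is optimal except for one constraint on at most three objectives, where Lipschitz gradients are enough.

## Limitations

For $k\ge3$, the threshold is located only up to an additive constant. The results give existence of multipliers and do not bound their size. The counterexamples are Cantor-type constructions, so they limit what finite smoothness can prove and need not resemble practical losses. Infinitely smooth losses are already covered by Sard's theorem.

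---

# Appendix

## A Notations and Preliminaries

We identify $\mathbb R^M$ with $\mathbb R^m\times\ker B$ and $\ker B$ with $\mathbb R^k$. Thus $F=(BF,f)$, where $f$ is the orthogonal projection of $F$ onto $\ker B$, and $K$ is an open cone in $\mathbb R^k$. Constants $C$ may change from line to line. We use two published results.

**Fact 1 ([4, 11]).** Let $\Phi\in\mathcal C^s(\mathbb R^n,\mathbb R^p)$ and $0\le\nu<p<n$. If $s\ge(n-\nu)/(p-\nu)$, then $\Phi(\{\operatorname{rank}\nabla\Phi\le\nu\})$ is Lebesgue null.

**Fact 2 ([16, Chapter VI, Theorems 2 and 4]).** Let $E\subset\mathbb R^d$ be compact and $s\ge2$.

1. If $|w(x)-w(y)|\le C|x-y|^s$ on $E$, then $w$ has a bounded $\mathcal C^s$ extension satisfying $|w(y)-w(x)|\le C'|y-x|^s$ for all $x\in E$ and $y\in\mathbb R^d$.
2. There is a function $\Delta$ comparable to $\operatorname{dist}(\cdot,E)$, smooth off $E$, with $|\partial^\beta\Delta|\le C_\beta\operatorname{dist}(\cdot,E)^{1-|\beta|}$. Consequently $\Delta^s\in\mathcal C^s$.

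## B Proof of the Sufficient Conditions

In Sections B.1 and B.2, $K$ may be any nonempty open cone in $\mathbb R^k$ with $0\notin K$.

### B.1 Auxiliary lemmas

**Lemma 2 (One-sided comparison).** Let $(h,f)$ be a $\mathcal C^2$ map from an open subset of $\mathbb R^N$ to $\mathbb R\times\mathbb R^k$. Let $X$ be the set of points $x$ such that

- $\nabla h(x)=0$;
- $\nabla f(x)^\top e\in K$ for some $e$;
- no $y$ near $x$ has both $h(y)=h(x)$ and $f(y)-f(x)\in K$.

Then $X$ is a countable union of sets $Y$ with the following property. There is an open ball $U\supset Y$, relatively compact in the domain, such that after possibly replacing $h$ by $-h$,
$$
h(x)-h(y)\le C\big(|\nabla h(y)|^2+|f(y)-f(x)|^2\big)\qquad(x\in Y,\ y\in U). \tag{B.1}
$$

*Proof.* Fix $x\in X$ and a unit vector $e$ with $v=\nabla f(x)^\top e\in K$. Choose $c>0$ so that the closed ball of radius $2c$ about $v$ lies in $K$. Choose $R$ so that, within distance $2R$ of $x$, the third condition applies, $\nabla h$ is $L$-Lipschitz, and $|\nabla f^\top e-v|\le c$.

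Put $\eta(y)=|f(y)-f(x)|/c$. Take a ball $V$ about $x$, of radius less than $R$, on which $\eta(y)<R$. For $y\in V$ and $\eta(y)<\eta\le R$,
$$\left|\frac{f(y+\eta e)-f(x)}{\eta}-v\right|\le 2c.$$
Hence $f(y+\eta e)-f(x)\in K$, and therefore $h(y+\eta e)\ne h(x)$.

The set of these pairs $(y,\eta)$ is connected, since each is joined to $V\times\{R\}$ by increasing $\eta$. So $h(y+\eta e)-h(x)$ has constant sign, say positive. Letting $\eta\downarrow\eta(y)$ gives
$$h(x)\le h(y)+|\nabla h(y)|\,\eta(y)+\tfrac L2\eta(y)^2 .$$

Thus each $x\in X$ has a sign and an integer $n$ for which (B.1) holds with $C=n$ whenever $|y-x|<1/n$. Group the points by sign and by $n$. Then cover each group by countably many balls of diameter less than $1/n$ that are relatively compact in the domain. ∎

**Lemma 3.** Let $Y$ be as in Lemma 2. If $k\le2$, then $h(Y)$ is null.

*Proof.* Applying (B.1) in both directions gives $|h(x)-h(x')|\le C|f(x)-f(x')|^2$ on $Y$. So $h=W\circ f$ on $Y$, where $|W(t)-W(t')|\le C|t-t'|^2$. View $f(Y)$ as a subset of $\mathbb R^2$ and extend $W$ to its closure. By Fact 2, $W$ extends to a $\mathcal C^2$ function on $\mathbb R^2$ whose gradient vanishes on $f(Y)$. Fact 1 with $(n,p,\nu)=(2,1,0)$ completes the proof. ∎

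**Lemma 4 (Doubled flatness).** Let $Y$ be as in Lemma 2. Suppose $(h,f)\in C^s$ for an integer $s\ge3$ with $2s-2>N+k$. Then $h(Y)$ is null.

*Proof.* Call a subset of $Y$ *negligible* if its image under $h$ is null. Suppose $Y$ is not negligible.

**Step 1: a flag of submanifolds.** Let $\Sigma_0=U$. For $j=1,\dots,s-2$, choose an embedded $C^{s-j}$ submanifold $\Sigma_j\subset\Sigma_{j-1}$ of least dimension such that $Y\cap\Sigma_j$ is not negligible. One exists because $\Sigma_{j-1}$ is a candidate. Minimality and the implicit function theorem give, for $j\ge1$:

$(*)$ If $g$ is $C^{s-j}$ on an open part of $\Sigma_j$, then $Y\cap\{g=0,\ dg\neq0\}$ is negligible.

Replace $Y$ by a non-negligible subset of $Y\cap\Sigma_{s-2}$ on which each $d(f|_{\Sigma_j})$ has constant rank $\rho_j$. By the Lindelöf property, there is $x_*\in Y$ all of whose neighborhoods meet $Y$ non-negligibly.

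On each $\Sigma_j$, take a $C^{s-j}$ chart $(t^j,z^j)$ about $x_*$ whose image is a box and in which $t^j$ consists of $\rho_j$ components of $f$. The rank condition gives $\partial f/\partial z^j=0$ at points of $Y$. We work sufficiently close to $x_*$ that all charts are bi-Lipschitz. All constants below are uniform there.

Define finite families $\mathcal G_i$, for $1\le i\le s-1$, of $C^{s-i}$ functions on $\Sigma_{i-1}$:

- $\mathcal G_1$ consists of the entries of $\nabla h$ and of $\partial f/\partial z^0$.
- $\mathcal G_{i+1}$ consists of the entries of $\partial f/\partial z^i$ and the first partial derivatives of $g|_{\Sigma_i}$ in its chart, for all $g\in\mathcal G_i$.

By $(*)$ and induction, all these functions vanish on $Y$ near $x_*$ outside a negligible set. Discard that set.

**Step 2: an estimate along chains.** Given $\delta_j\le\dots\le\delta_{s-2}$, a *chain* consists of points $y_{s-1}\in Y$ and $y_l\in\Sigma_l$, for $j\le l\le s-2$, with $|y_l-y_{l+1}|\le C\delta_l$. We claim that
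$$
|g(y_j)|\le C\max_{j\le l\le s-2}\delta_l^{\,l+2-i}\qquad(g\in\mathcal G_i,\ i\le j+1). \tag{B.2}
$$

Use downward induction on $i$. Join $y_{l+1}$ to $y_l$ by a chart segment in $\Sigma_l$. It has length at most $C\delta_l$, and each of its points is itself the end of a chain at level $l$. If $l\ge i$, the segment lies in $\Sigma_i$, so the claim for $\mathcal G_{i+1}$ gives
$$|g(y_l)-g(y_{l+1})|\le C\delta_l\max_{l'\ge l}\delta_{l'}^{\,l'+1-i}\le C\max_{l'\ge l}\delta_{l'}^{\,l'+2-i}.$$
If $l=i-1$, the increment is at most $C\delta_{i-1}$, since $g$ is $C^1$ on $\Sigma_{i-1}$. Only this second case occurs when $i=s-1$, which starts the induction. Summing the increments and using $g(y_{s-1})=0$ proves (B.2).

The entries of $\nabla h$ belong to $\mathcal G_1$. The same summation therefore gives, for chains with $j=0$,
$$
|h(y_0)-h(y_{s-1})|\le C\max_l\delta_l^{\,l+2}. \tag{B.3}
$$

**Step 3: matching the values of $f$.** Let $r$ be small, and let $x,x'\in Y$ satisfy
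$$
|x-x'|\le r,\qquad |f(x)-f(x')|\le r^2. \tag{B.4}
$$
Let $\Pi_j$ be the map on $\Sigma_j$ that replaces the coordinate $t^j$ by $t^j(x)$. It is uniformly Lipschitz, fixes $x$, and satisfies
$$
|\Pi_jy-y|\le C|f(y)-f(x)|. \tag{B.5}
$$
Let $\gamma_{s-1}:[0,1]\to\Sigma_{s-2}$ be the chart segment from $x$ to $x'$. Put $\gamma_j=\Pi_j\circ\gamma_{j+1}$ for $j=s-2,\dots,0$. Each curve starts at $x$ and has length at most $Cr$. We claim that
$$
|f(\gamma_j(\vartheta))-f(x)|\le Cr^{s-j}\qquad(0\le\vartheta\le1). \tag{B.6}
$$

This is clear for $j=s-1$. Assume it for all indices above $j$. By (B.5), the points $x,\gamma_{s-2}(\vartheta),\dots,\gamma_j(\vartheta)$ form a chain with $\delta_l=r^{s-l-1}$. Applying (B.2) to $\mathcal G_{j+1}$ gives
$$\Big|\frac{\partial f}{\partial z^j}(\gamma_j(\vartheta))\Big|\le C\max_{j\le l\le s-2}r^{(s-l-1)(l+1-j)}\le Cr^{s-j-1},$$
because the two factors in the exponent are positive integers with sum $s-j$. The coordinate $t^j$ is constant along $\gamma_j$, so integration proves (B.6).

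**Step 4: comparing the values of $h$.** Put $y_l=\gamma_l(1)$, so that $y_{s-1}=x'$. By (B.4)–(B.6), these points form a chain with
$$\delta_{s-2}=r^2,\qquad \delta_l=r^{s-l-1}\quad(0\le l\le s-3).$$
For $0\le l\le s-3$, we have $(s-l-1)(l+2)\ge2s-2$ and $(s-l-1)(l+1)\ge s-1$. Hence (B.3), (B.2) and (B.6) give, respectively,
$$|h(y_0)-h(x')|\le Cr^{2s-2},\qquad|\nabla h(y_0)|\le Cr^{s-1},\qquad|f(y_0)-f(x)|\le Cr^s.$$
Applying (B.1) to $x$ and $y_0$ yields $h(x)-h(x')\le Cr^{2s-2}$. By symmetry, (B.4) implies
$$|h(x)-h(x')|\le Cr^{2s-2}.$$

**Step 5: counting.** Cover a fixed small neighborhood of $x_*$ by $O(r^{-N})$ sets of diameter $r$. The image of each under $f$ has diameter $O(r)$, so it is covered by $O(r^{-k})$ sets of diameter $r^2$. This divides the nearby part of $Y$ into $O(r^{-N-k})$ pieces on which (B.4) holds. Its image under $h$ has outer measure $O(r^{2s-2-N-k})$, which tends to zero. This contradicts the choice of $x_*$. ∎

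### B.2 Proof of sufficiency in Theorems 1 and 2

Call $\theta$ *defective* if $\nabla F(\theta)^\top d\in K$ for some $d$, but no $\theta'$ near $\theta$ has $F(\theta')-F(\theta)\in K$. By (2.1), the following proposition proves both statements.

**Proposition 1.** The image of the defective points under $BF$ is null in either case below:

1. $k\le2$ and $F\in\mathcal C^s$, where $s\ge2$ and either $m=1$ or $s\ge(q-m+2)/2$.
2. $k\ge1$ and $F\in C^s$ for an integer $s>(q-m+k+3)/2$.

*Proof.* We first check measurability. Since $K$ is $\sigma$-compact, so are the sets
$$\{\theta:\exists\theta',\ |\theta'-\theta|\le1/n,\ F(\theta')-F(\theta)\in K\}\quad\text{and}\quad\{\theta:\exists d,\ \nabla F(\theta)^\top d\in K\}.$$
The defective set is therefore Borel. Continuous images of its Borel subsets are analytic, hence Lebesgue measurable. Now split it by the rank of $\nabla(BF)$.

*Rank $m$.* If $\nabla F(\theta)^\top d\in K$, the implicit function theorem gives a curve in the level set of $BF$ with initial velocity $d$. Along it, $F-F(\theta)$ enters $K$ immediately. So no such point is defective.

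*Rank at most $m-2$.* Here $m\ge2$, and both cases give $s\ge(q-m+2)/2$. Apply Fact 1 with $\nu=m-2$.

*Rank $m-1$.* Cover these points by countably many charts $(u,x)\in\mathbb R^{m-1}\times\mathbb R^N$, where $N=q-m+1$ and $u$ consists of $m-1$ components of $BF$. The charts and their inverses are $\mathcal C^2$ in case 1 and $C^s$ in case 2. Let $h$ be the remaining component of $BF$.

At a defective point, the rank condition gives $\nabla_xh=0$. The direction $d$ has zero $u$-component, because $K\subset\ker B$. Thus, for fixed $u$, the defective points belong to the set $X$ of Lemma 2 for $(h(u,\cdot),f(u,\cdot))$. Their $h$-values form a null set, by Lemma 3 in case 1 and by Lemma 4 in case 2. Fubini's theorem completes the proof. ∎

### B.3 Proof of Corollary 2

Let $\theta$ be a local solution that is not a KKT point, and let $I$ index its active inequalities. Motzkin's theorem gives $w=\nabla F(\theta)^\top d$ with $Aw<0$, $B_{g,I}w\le0$ and $B_hw=0$. Let $J\subset I$ index the strict inequalities, and put
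$$B'=[B_h;B_{g,I\setminus J}],\qquad K'=\{y\in\ker B':Ay<0,\ B_{g,J}y<0\}.$$
Then $\theta$ is defective for $(B',K')$, and $B'F(\theta)$ is a subvector of $(b_g,b_h)$. There are finitely many pairs $(I,J)$, so we may treat each separately.

If $B'$ has no rows, then $K'$ is open in $\mathbb R^M$ and no point is defective. If its rows are dependent, its range is null. Otherwise apply Proposition 1 with $m'\ge1$ rows and $k'=M-m'\ge1$. In case 1 of the corollary, $(q-m'+k'+3)/2\le(q+M+1)/2$. In case 2, $m'=k'=1$. In case 3, $w<0$ forces $J=I$, so $m'=1$ and $k'=2$. ∎

### B.4 Proof of sufficiency in Theorem 3

By Fact 1 with $\nu=m-1$, almost every $b$ is a regular value of $BF$. Let $\bar\theta$ be a local solution for such a $b$. Every nearby $\theta$ has a feasible $\theta'$ with $|\theta'-\theta|\le C|b-BF(\theta)|$. Hence
$$AF(\theta')\le AF(\theta)+C'|b-BF(\theta)|\,\mathbf 1 .$$
Take $\phi(p)=C'|p|A^{-1}\mathbf 1$. If $\theta$ satisfied the inequality in Definition 2, then $AF(\theta')<AF(\bar\theta)$, a contradiction. ∎

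## C Proof of the Necessary Conditions

In each construction, the solutions of interest lie in a bounded set. To obtain the normalization stated in Section 3, compose $F$ with a smooth compactly supported map $\mathbb R^q\to\mathbb R^q$ that is the identity near this set. The range of $F$ can only shrink, so global optimality is preserved. Then add a large multiple of $A^{-1}\mathbf 1$. All upper bounds on $s$ below are strict, so we may also increase $s$ slightly to ensure $F\in C^2$.

### C.1 Auxiliary constructions

**Cantor codes.** Let $0<\lambda\le\frac18$ and $Z=\lfloor1/(8\lambda)\rfloor$. Identify an alphabet of at most $Z^d$ letters with a subset of $\{0,\dots,Z-1\}^d$. For a finite or infinite word $\omega$, put $c(\omega)=\sum_{\ell\ge1}\lambda^\ell\omega_\ell$. We call $c$ a *code of ratio $\lambda$ in $\mathbb R^d$*.

In each coordinate, the tail after level $\ell$ lies in $[0,\lambda^\ell/8]$. Hence
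$$
\begin{aligned}
|c(\omega)-c(\omega')|_\infty&\le\tfrac18\lambda^\ell&&\text{if the words agree through level }\ell,\\
|c(\omega)-c(\omega')|_\infty&\ge\tfrac78\lambda^\ell&&\text{if they first differ at level }\ell.
\end{aligned} \tag{C.1}
$$
These estimates also hold coordinate by coordinate.

For a word $\nu$ of length $\ell$, let $Q_\nu$ be the cube $\{|x-c(\nu)|_\infty\le0.4\lambda^\ell\}$. Cubes of the same level are disjoint, and the children of $Q_\nu$ lie in $\{|x-c(\nu)|_\infty<0.2\lambda^\ell\}$. A point lies in infinitely many cubes exactly when it equals $c(\omega)$ for an infinite word $\omega$.

**Digit functions.** Fix three smooth functions on $\mathbb R^d$:

- $\psi_1$ is supported in $|x|_\infty<0.4$ and equals $1$ on $|x|_\infty\le0.3$.
- $\psi_2$ is supported in $|x|_\infty<0.3$ and equals $1$ on $|x|_\infty\le0.2$.
- $\psi_3$ is supported in $0.2<|x|_\infty<0.3$ and equals $1$ at some point $x^\circ$.

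For a real function $a$ on the alphabet and $0<\mu<\lambda^s$, define
$$S[\psi_n,a,\mu](x)=\sum_{\ell\ge1}\mu^\ell\sum_{|\nu|=\ell}a(\nu_\ell)\,\psi_n\!\Big(\frac{x-c(\nu)}{\lambda^\ell}\Big).$$
The level-$\ell$ term has $\mathcal C^s$ norm $O((\mu/\lambda^s)^\ell)$, so the series converges in $\mathcal C^s$.

### C.2 Proof of necessity in Theorem 1

Let $m\ge2$, $d=q-m+2$, and $s<s'<d/2$. For a large integer $D$, the alphabet of pairs $(i,j)\in\{0,\dots,D-1\}^2$ has a code of ratio $\lambda=D^{-1/s'}$ in $\mathbb R^d$. Since $1/D<\lambda^s$, the functions
$$h_1=S[\psi_1,i,1/D],\qquad h_2=S[\psi_2,j,1/D]$$
belong to $\mathcal C^s$. For an infinite word $\omega=(i_\ell,j_\ell)_\ell$,
$$(h_1,h_2)(c(\omega))=\Big(\sum_\ell i_\ell D^{-\ell},\ \sum_\ell j_\ell D^{-\ell}\Big).$$

Any other point $x$ lies in finitely many cubes. Both bumps equal $1$ at $x$ for all of these cubes except possibly the last. For the last one, either the $\psi_1$ bump equals $1$ or the $\psi_2$ bump equals $0$. Thus at least one of $h_1(x),h_2(x)$ is rational. It follows that each $p\in[0,1]^2$ with two irrational coordinates has exactly one preimage.

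Fix $v\in K$. For $(u,x)\in\mathbb R^{m-2}\times\mathbb R^d$, define
$$BF=(u,h_1(x),h_2(x)),\qquad f=x_1v .$$
For almost every $b\in[0,1]^m$ there is a unique feasible point $(u,c(\omega))$, which is therefore a global solution. Each term in the series for $h_1,h_2$ is constant near $c(\omega)$, so both gradients vanish there. Hence $\partial F/\partial x_1=v\in K$, and KKT fails by (2.1). ∎

### C.3 Proof of Theorem 2, part 2

Put $n=q-M+1$. The hypothesis is $2\le s<k-2+n/2$.

**Coordinates.** Let $K^+=\{w\in\ker B:Aw\le0,\ w\ne0\}$. On $K^+$, the functional $t_0=-\mathbf 1^\top Aw$ equals $\|Aw\|_1$, which is at least a constant multiple of $|w|$. Completing it with sufficiently small linear functionals gives coordinates $t=(t_0,t_1,t')\in\mathbb R\times\mathbb R\times\mathbb R^{k-2}$ in which
$$
K^+\subset\{t_0>|(t_1,t')|_\infty\}. \tag{C.2}
$$

**Codes.** By the hypothesis, we can choose $\beta\in(0,1)$ with
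$$1-\frac{k-2}{s}<\beta<\frac n{2s}.$$
For large $R$, put $P=\lceil R^{1-\beta}\rceil$, $D=\lceil R^{\beta/2}\rceil$ and $\varepsilon=1/(PD^2)$. Consider infinite words $\omega$ with letters $(i_\ell,j_\ell,a_\ell)\in\{0,\dots,D-1\}^2\times\{0,\dots,P-1\}$. The map
$$p(\omega)=\sum_\ell(PDi_\ell+Pj_\ell+a_\ell)\,\varepsilon^\ell$$
is the expansion in base $PD^2$, so its range is $[0,1]$. Since $1/\varepsilon\sim R$, the following three codes exist for large $R$:

| Code | Digits encoded | Ratio | Target |
|---|---|---|---|
| $\tau(\omega)=\sum_\ell\varepsilon^{\ell/2}(i_\ell,j_\ell)$ | $(i_\ell,j_\ell)$ | $\varepsilon^{1/2}$ | $\mathbb R^2$ |
| $\pi(\omega)$ | $a_\ell$ | $\varepsilon^{1/s}$ | $\mathbb R^{k-2}$ |
| $\zeta(\omega)$ | $(i_\ell,j_\ell)$ | $\varepsilon^{1/(2s)}$ | $\mathbb R^n$ |

The map $\xi(\omega)=(\pi(\omega),\zeta(\omega))$ is injective and has compact range $E$. By (C.1):

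- If $\omega,\omega'$ first differ at level $\ell$, then $|\xi(\omega)-\xi(\omega')|\ge\frac78\varepsilon^{\ell/s}$ and $|p(\omega)-p(\omega')|\le\varepsilon^{\ell-1}$.
- If their $(i,j)$ digits first differ at level $\ell$, then $|\xi(\omega)-\xi(\omega')|\ge\frac78\varepsilon^{\ell/(2s)}$ and $|\tau(\omega)-\tau(\omega')|\le\varepsilon^{(\ell-1)/2}$.

So $p$ and $\tau$, viewed as functions on $E$, satisfy the hypothesis of Fact 2. Let $\hat p$ and $\hat\tau$ be their extensions.

**The losses.** Write $x=(t,z)\in\mathbb R^k\times\mathbb R^n$, $\bar t=(t_0,t_1)$ and $\xi=(t',z)$. With $\Lambda=4^s/\varepsilon$, define
$$h(x)=\hat p(\xi)+2\Lambda|\bar t-\hat\tau(\xi)|^2+\Lambda'\Delta(\xi)^s ,$$
and set $BF=(u,h(x))$ and $f=t$, where $u\in\mathbb R^{m-1}$. Then $F\in\mathcal C^s$.

At $x(\omega)=(\tau(\omega),\xi(\omega))$ we have $h=p(\omega)$ and $\nabla h=0$. Since $f=t$, criterion (2.1) shows that $(u,x(\omega))$ is not a KKT point. It remains to prove that it is a global solution whenever $p(\omega)$ is irrational.

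**A lower bound on $h$.** Given $x$, let $\xi(\omega')$ be a point of $E$ nearest to $\xi$, at distance $\delta$. By Fact 2 and the boundedness of $\hat\tau$,
$$|\hat p(\xi)-p(\omega')|\le C\delta^s,\qquad|\hat\tau(\xi)-\tau(\omega')|^2\le C\delta^s.$$
Choosing $\Lambda'$ large, independently of $x$, therefore gives
$$
h(x)\ge p(\omega')+\Lambda\big(\delta^s+|\bar t-\tau(\omega')|^2\big). \tag{C.3}
$$

**Global optimality.** Suppose $p(\omega)$ is irrational, $h(x)\le p(\omega)$, and $w=f(x)-f(x(\omega))\in K^+$. If $\omega'=\omega$, then (C.3) forces $w_0=0$, contradicting (C.2).

Otherwise $p(\omega')<p(\omega)$, by (C.3) and uniqueness of the expansion. At the first level $\ell$ where the words differ, we then have $i'_\ell\le i_\ell$. Since $p(\omega)-p(\omega')\le\varepsilon^{\ell-1}$ and $s\ge2$, inequality (C.3) gives
$$\delta\le\tfrac14\varepsilon^{\ell/s},\qquad|\bar t-\tau(\omega')|\le\tfrac14\eta,\qquad\text{where }\eta=\varepsilon^{\ell/2}\le\varepsilon^{\ell/s}.$$
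There are two cases.

- If $i'_\ell<i_\ell$, then (C.1) gives $w_0\le\frac14\eta-\frac78\eta<0$.
- If $i'_\ell=i_\ell$, then $w_0\le\frac14\eta+\frac18\eta=\frac38\eta$. Also $j'_\ell\ne j_\ell$ or $a'_\ell\ne a_\ell$, so $|(w_1,w')|_\infty\ge(\frac78-\frac14)\eta=\frac58\eta$.

Both cases contradict (C.2). Thus almost every $b\in[0,1]^m$ has a global solution that is not a KKT point. ∎

### C.4 Proof of necessity in Theorem 3

Let $d=q-m+1$ and $s<s'<s''<d$. For large $D$, the digits $i\in\{0,\dots,D-1\}$ have a code of ratio $\lambda=D^{-1/s''}$ in $\mathbb R^d$. Fix $v\in K$. For $(u,x)\in\mathbb R^{m-1}\times\mathbb R^d$, define
$$h=S[\psi_1,i,1/D],\qquad g=S[\psi_3,1,\lambda^{s'}],\qquad BF=(u,h(x)),\qquad f=g(x)v.$$
Then $F\in\mathcal C^s$.

If $g(x)\neq0$, then $x$ lies in finitely many cubes, and their $\psi_1$ bumps all equal $1$ at $x$. Hence $h(x)$ is rational. So $f=0$ on the whole level set $\{h=p\}$ whenever $p=\sum_\ell i_\ell D^{-\ell}$ is irrational. For the corresponding word $\omega$, the point $\bar\theta=(u,c(\omega))$ is therefore a global solution.

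Let $x_\ell=c(\omega_1\cdots\omega_\ell)+\lambda^\ell x^\circ$. Then $x_\ell\to c(\omega)$, and
$$g(x_\ell)=\lambda^{s'\ell},\qquad|h(x_\ell)-p|\le D^{-\ell}=\lambda^{s''\ell}.$$
Consequently $(F(u,x_\ell)-F(\bar\theta))/\lambda^{s'\ell}\to v$. By Lemma 1, $\bar\theta$ is not calm. This holds for almost every $b\in[0,1]^m$. ∎
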